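# The Price of the Boltzmann Soft-Max in Dynamic Policy Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic policy programming (DPP) is derived with the log-sum-exp operator but defined with the Boltzmann soft-max, because the two differ by at most λ ≍ log(L)/η for L actions and inverse temperature η. We determine what this substitution costs. For effective horizon H, the worst-case loss of DPP after k rounds is Θ(min{H, H²(1+λ)/k}), whereas the log-sum-exp version loses O(H(H+λ)/k). The sample-based algorithm DPP-RL needs (1+λ)²H⁴/ε² samples per state-action pair, up to logarithmic factors. No mini-batch size removes the term λ²H⁴/ε². Consequently, DPP-RL can be made minimax optimal at small ε exactly when λ ≲ 1/√H, again up to logarithms, while the log-sum-exp version can at every fixed temperature. Batches of size m ≤ H require Ω(H⁴/(mε²)) samples at any temperature. All our examples have at most four states.

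**Keywords:** dynamic policy programming, reinforcement learning, lower bounds, Boltzmann soft-max, sample complexity.

## 1 Introduction

Dynamic programming is often run on simulated transitions, and its accuracy then depends on how sampling errors accumulate. Azar, Gómez and Kappen (2012) introduced DPP so that the errors of different rounds would cancel. For rewards bounded by 1 and $H=1/(1-\gamma)$, they proved that the exact iteration satisfies

$$\|Q^*-Q^{\pi_k}\|\le \frac{2\gamma H^2\,(4H+\log(L)/\eta)}{k+1},$$

and that its sample-based variant, DPP-RL, converges for every $\eta$. Their journal version bounds the loss of DPP-RL by $\tilde O\big(H^3(1+\log(L)/\eta)/\sqrt k\big)$.

Their derivation produces a recursion with the log-sum-exp operator, which they replace by the more convenient Boltzmann soft-max. Later analyses returned to log-sum-exp and treated the two algorithms as nearly identical (Kozuno et al., 2017; Vieillard et al., 2020).

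We show that the two algorithms have different worst-case rates. With $\lambda\asymp\log(L)/\eta$, and omitting logarithmic factors in the last two rows, the results are as follows.

| | Boltzmann (tight) | Log-sum-exp (upper bound) |
|---|---|---|
| Loss with a known model | $H^2(1+\lambda)/k$ | $H(H+\lambda)/k$ |
| Samples per pair, one per round | $H^4(1+\lambda)^2/\varepsilon^2$ | $H^2(H+\lambda)^2/\varepsilon^2$ |
| Samples per pair, best batch size, small $\varepsilon$ | $(H^3+\lambda^2H^4)/\varepsilon^2$ | $H^3/\varepsilon^2$ |

Thus the first term of the original DPP bound can be improved by exactly one factor of $H$, and its temperature term cannot be improved. The lower bounds are our main contribution, and they rest on two mechanisms:

- The Boltzmann operator can sustain an oscillation of order $H\lambda$, although it never deviates from the maximum by more than $\lambda$.
- DPP-RL can switch off its own sampling noise whenever the accumulated error favours a bad action, so that this error persists.

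Section 2 fixes the notation. Section 3 treats DPP with a known model and Section 4 treats DPP-RL. Section 5 reviews related work, and Section 6 discusses the limits of the results. The proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the supremum norm. The letters $c$ and $C$, and the constants hidden by $\lesssim$, are positive and absolute.

### 2.1 Markov Decision Processes

A Markov decision process (MDP) has a finite state space, actions $a_1,\dots,a_L$ with $L\ge2$, a transition kernel $P$, rewards $r$ and a discount factor $\gamma$. We let $N$ bound the number of state-action pairs. We put $(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$ and $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meaning, and $\pi^*$ is an optimal policy.

### 2.2 The Algorithms

Fix $\eta\in(0,\infty]$. Action preferences $\Psi$ induce the policy $\pi(a|x)\propto e^{\eta\Psi(x,a)}$ and the operators

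$$\mathcal M\Psi=\max_a\Psi(\cdot,a),\qquad \mathcal M_\eta\Psi=\pi\Psi,\qquad \mathcal L_\eta\Psi=\tfrac1\eta\log\sum_ae^{\eta\Psi(\cdot,a)}.$$

For $\eta=\infty$ the policy is uniform on the maximizers and the three operators agree. We measure temperature by

$$\lambda=\frac{1+\log(L-1)}{\eta}\in\Big[\frac{\log L}{\eta},\frac{2\log L}{\eta}\Big].$$

Since $\eta(\mathcal L_\eta\Psi-\mathcal M_\eta\Psi)$ is the entropy of $\pi$,

$$\mathcal M_\eta\Psi\le\mathcal M\Psi\le\mathcal L_\eta\Psi\le\mathcal M_\eta\Psi+\lambda.\tag{1}$$

Also, if $a_1$ is the unique maximizer at $x$ and leads every other action by at least $t\lambda$, where $t\ge1$, then

$$1-\pi(a_1|x)\le e^{-t}.\tag{2}$$

The algorithms iterate

$$\Psi_{k+1}=\Psi_k+r+\gamma P_kv_k-v_k,\qquad v_k=\mathcal M_\eta\Psi_k.\tag{3}$$

In **DPP**, $P_k=P$. In **DPP-RL with batch size $m$**, $P_k$ is the empirical kernel of $m$ fresh independent samples from each pair. The original DPP-RL has $m=1$. The **log-sum-exp versions** use $v_k=\mathcal L_\eta\Psi_k$. In all cases $\pi_k$ is the policy induced by $\Psi_k$, and its loss is $\ell_k=\|Q^*-Q^{\pi_k}\|$.

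**Assumption 1.** We have $\|r\|\le1$, $H\ge100$ and $\|\Psi_0\|\le\max\{H,5\lambda\}$.

This assumption holds throughout, including in every example. For $\lambda\le H/5$, the condition on $\Psi_0$ is that of Azar et al. (2012).

## 3 Dynamic Policy Programming with a Known Model

We first describe the example informally and then state the bounds.

### 3.1 From the DPP Recursion to a One-Dimensional Map

The *resonator* is a deterministic MDP with states $x_0,x_1$ and a parameter $\rho\ge0$.

- At $x_0$, action $a_1$ moves to $x_1$ with reward 0. Every other action stays at $x_0$ with reward $-\rho$.
- At $x_1$, every action moves to $x_0$ with reward 0.

Here $V^*=0$. The *standard start* is $\Psi_0(x_0,\cdot)=-4\lambda$ and $\Psi_0(x_1,\cdot)=4\lambda$, which induces the uniform policy.

The lead $z_k=\Psi_k(x_0,a_1)-\Psi_k(x_0,a_2)$ of the optimal action obeys

$$z_{k+1}=b_k-\gamma f(z_k),\qquad f(z)=\frac{z}{1+(L-1)e^{-\eta z}},\qquad b_k=b+\rho+(1+\gamma)k\rho,\tag{4}$$

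where $b$ depends on $\Psi_0$. One might expect $z_k\approx k\rho$. However, $f(z)$ falls short of $z$ by order $\lambda$ when $z\approx\lambda$, and by almost nothing when $z$ is large. If $z_k$ alternates between small and large values, this shortfall acts only in every second round and reinforces the alternation. The small values then stay below $\lambda$ until $k\rho$ is of order $H\lambda$.

### 3.2 Performance Bounds

**Theorem 1 (Upper bound for DPP).** For all $k\ge1$, DPP satisfies $\ell_k\le6H^2(1+\lambda)/k$. Its log-sum-exp version satisfies $\ell_k\le6H(H+6\lambda)/k$.

*Proof.* See Appendix A.

**Theorem 2 (Lower bound for DPP).** For all $H,L,\eta$ and $K\ge1$, there are a deterministic two-state MDP and a $\Psi_0$ such that DPP satisfies

$$\ell_k\ge\frac1{1080}\min\Big\{H,\frac{H^2(1+\lambda)}{K}\Big\}$$

at $k=K$ and at every earlier round of the same parity.

*Proof.* See Appendix B.

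Since $\ell_k\le2H$ always holds, these theorems determine the worst-case loss up to an absolute constant. For $\lambda\ge H$, the Boltzmann operator multiplies the required number of rounds by order $H$.

Azar et al. (2012) identify the limit of the iterates when the optimal policy is unique. The resonator shows that there may be no limit without this hypothesis.

**Corollary 3.** For every $\eta<\infty$, there are a deterministic two-state MDP with zero rewards and a $\Psi_0$ for which neither $\pi_k$ nor $v_k$ converges.

## 4 Dynamic Policy Programming with Sampling

With a known model, the oscillation affects only a term of order $1/k$. Under sampling it enters the leading term, of order $1/\sqrt k$.

### 4.1 A Policy That Controls Its Own Noise

Take any MDP, called the *source*, and attach two states $y,y'$, called the *trap*.

- At $y$, action $a_1$ (the *loop*) has reward $-\Delta\in[-1,0)$ and leads to $y$ or $y'$ with probability $1/2$ each.
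- The other actions at $y$ (the *exits*) have reward 0 and lead into the source. The best exit has $Q^*$-value 0.
- At $y'$, every action leads to $y$ with reward 0.

We set $\Psi_0=0$ on the trap. A policy that nearly always loops loses order $H\Delta$.

Suppose that the values $v_k$ in the source keep fluctuating by $s$. While an exit leads, $v_k(y)-v_k(y')$ inherits the fluctuation, so the samples of the loop are noisy. Once the noise has put the loop in the lead, this difference decays and the noise stops. It restarts only when the cost $\Delta$ has eroded the lead. The accumulated error therefore tracks the accumulated cost $k\Delta$ and cancels it, as long as $k\Delta\ll s\sqrt{k/m}$.

A resonator supplies $s\asymp H\lambda$. Its fluctuation is deterministic, so batching does not reduce it. A fair coin between two absorbing states supplies $s\asymp H/\sqrt m$.

### 4.2 Performance Bounds

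**Theorem 4 (Upper bound for DPP-RL).** For all $k,m\ge1$,

$$\mathbb E\,\ell_k\le H^2(1+\lambda)\Big(\frac6k+3\sqrt{\frac{\log(2N)}{mk}}\Big).$$

For the log-sum-exp version, the factor $H^2(1+\lambda)$ may be replaced by $H(H+6\lambda)$.

*Proof.* See Appendix A.

For our main result, put $\omega=\max\{\lambda,m^{-1/2}\}$ if $m\le H$, and $\omega=\lambda$ otherwise.

**Theorem 5 (Lower bound for DPP-RL).** There are absolute constants $c$ and $H_0$ with the following property. For all $H\ge H_0$ and all $L,\eta,m,K$, there are an MDP with at most four states and a $\Psi_0$ such that

$$\frac1{2K}\sum_{k=K}^{3K-1}\mathbb P(\ell_k\ge c\,\varepsilon_K)\ge\frac1{50},\qquad\text{where}\quad \varepsilon_K=\min\Big\{H,\ \frac{H^2(1+\lambda)}K+\frac{\omega H^2}{\sqrt{mK}}\Big\}.$$

*Proof.* See Appendix C.

For $m=1$, and for every $m$ when $\lambda\ge1$, this matches Theorem 4 up to the factor $\sqrt{\log(2N)}$. The next theorem shows that the term $\lambda H^2/\sqrt{mK}$ is also sharp for small $\lambda$.

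**Theorem 6 (Upper bound for large batches).** Let $k\ge1$, $\delta\in(0,1)$, $\iota=\log(10Nk/\delta)$ and $m\ge CH^2\iota^2$. With probability at least $1-\delta$,

$$\ell_k\lesssim\frac{H^2(1+\lambda)}k+\big(H^{3/2}+\lambda H^2\big)\sqrt{\frac{\iota}{mk}}.$$

For the log-sum-exp version, the right-hand side may be replaced by $H(H+\lambda)/k+H^{3/2}\sqrt{\iota/(mk)}$.

*Proof.* See Appendix D.

### 4.3 Sample Complexity

Fix $N\ge4L$. Let $K$ be the least integer such that $\mathbb E\,\ell_k\le\varepsilon$ for all $k\ge K$, all MDPs with at most $N$ pairs, and all admissible $\Psi_0$. The sample complexity per pair is $n(\varepsilon)=mK$. Tildes hide logarithms of $N$, $H$, $1+\lambda$ and $1/\varepsilon$.

**Corollary 7.** Let $H\ge H_0$ and $\varepsilon\le c'H$, where $c'$ is a small absolute constant.

1. For every $m$ and $\eta$, $n(\varepsilon)\gtrsim\omega^2H^4/\varepsilon^2$.
2. For $m=1$, $n(\varepsilon)=\tilde\Theta\big((1+\lambda)^2H^4/\varepsilon^2\big)$.
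3. For $\varepsilon\le1/H$ and a suitable $m=\tilde\Theta(H^2)$, $n(\varepsilon)=\tilde O\big((H^3+\lambda^2H^4)/\varepsilon^2\big)$. The log-sum-exp version achieves $\tilde O(H^3/\varepsilon^2)$ for $\varepsilon\le1/(H+\lambda)$.

In the worst case, every algorithm needs order $H^3/\varepsilon^2$ samples per pair to find an $\varepsilon$-optimal policy (Azar et al., 2013; Sidford et al., 2018). Hence, up to logarithms, DPP-RL attains the minimax rate for some batch size if and only if $\eta\gtrsim\sqrt H\log L$. Even then it needs $m\gtrsim H$.

The instance behind the temperature term is statistically trivial. All its rewards are nonpositive and every state has an action with reward 0. Planning in the empirical model therefore finds an optimal policy from one sample per pair.

## 5 Related Work

The Boltzmann operator is not a non-expansion (Littman, 1996). Asadi and Littman (2017) exhibit multiple fixed points and unstable behaviour of SARSA, and Song et al. (2019) bound the error of Boltzmann value iteration. Those iterations need not approach an optimal policy. The loss of DPP always tends to zero, and our results show that the defect of the operator reappears in its rate.

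Kozuno et al. (2017) and Vieillard et al. (2020) analyze the log-sum-exp recursion. The latter obtain an error-free term $4H^2(1+\log(L)/\eta)/k$ and a linear horizon factor on the averaged error. Theorems 1 and 4 adapt their resolvent argument. We find that this dependence on $\eta$ is loose for their recursion and exact for DPP.

At $\eta=\infty$, DPP-RL corresponds to speedy Q-learning (Azar et al., 2011; Vieillard et al., 2020). With batches it is mirror descent value iteration without the entropy term. Kozuno et al. (2022) prove near-minimax bounds for that family with large batches. They state the case without entropy for $\varepsilon\le H^{-2}$, omitting the proof. Theorem 6 follows their strategy and uses the total variance technique of Azar et al. (2013). Theorem 5 shows that, in this case, batches growing with $H$ are necessary.

The closest algorithm-specific lower bound is the $\tilde\Omega(H^4/\varepsilon^2)$ bound of Li et al. (2024) for Q-learning. It concerns value estimation and comes from maximization bias. Ours concerns the induced policy and comes from the policy's control over the noise. One step of our proof is the stopping argument behind Burkholder's (1966) weak-type inequality for the square function.

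## 6 Discussion and Future Work

We have determined the worst-case rate of DPP up to constants and that of the original DPP-RL up to logarithms. Choosing the Boltzmann soft-max costs up to a factor $H$ in rounds. At any fixed finite $\eta$, it also rules out minimax optimality as $H$ grows. The results favour keeping the log-sum-exp operator.

Theorem 5 holds on average over a window of rounds, and its constants are too large to give numerical predictions. The lower bounds also choose $\Psi_0$. Remarks in Appendices B and C extend the examples to random and zero initialization in certain temperature ranges, but zero initialization at high temperature remains open. Finally, the smallest minimax-optimal batch size lies between $H$ and $H^2$ up to logarithms, and we do not know its order.

## Appendix A. Proof of Theorems 1 and 4

We rewrite (3) in cumulative form, which all the proofs use. Put $q_k=r+\gamma P_kv_k$, $\epsilon_k=\gamma(P_k-P)v_k$, and

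$$S_k=\Psi_0+\sum_{j<k}q_j,\qquad W_k=\sum_{j\le k}v_j,\qquad E_k=\sum_{j<k}\epsilon_j .$$

Quantities with negative indices are zero. By (3), $\Psi_k=S_k-W_{k-1}$. Thus $S_k$ induces $\pi_k$, and $W_k=\mathcal M_\eta S_k$ (or $\mathcal L_\eta S_k$ in the log-sum-exp version). Moreover,

$$S_k=\Psi_0+kr+\gamma PW_{k-1}+E_k.\tag{5}$$

Let $B=H(1+\lambda)$ for the Boltzmann version and $B=H+6\lambda$ for the log-sum-exp version. Let $G^\pi=(I-\gamma\pi P)^{-1}\pi$.

**Lemma 8.** For all $k\ge0$, we have $\|v_k\|\le B$ and

$$kV^*+G^{\pi^*}E_k-3HB\ \le\ W_k\ \le\ kV^{\pi_k}+G^{\pi_k}E_k+3HB.\tag{6}$$

*Proof.* In the Boltzmann case, $p_k=\mathcal MS_k-W_k$ lies in $[0,\lambda]$ by (1). At each state, $\mathcal MS_{k+1}-\mathcal MS_k$ lies between the values of $q_k$ at a maximizer of $S_k$ and at a maximizer of $S_{k+1}$. Hence

$$v_{k+1}=\mu_kq_k+p_k-p_{k+1}\tag{7}$$

for a policy $\mu_k$ supported on these two maximizers. This gives $\|v_{k+1}\|\le1+\lambda+\gamma\|v_k\|$.

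In the log-sum-exp case, convexity gives $\pi_kq_k\le v_{k+1}\le\pi_{k+1}q_k$. So (7) holds without the $p$ terms, with $\mu_k$ a statewise mixture of $\pi_k$ and $\pi_{k+1}$, and $\|v_{k+1}\|\le1+\gamma\|v_k\|$. In both cases $\|v_0\|\le B$, and the first claim follows by induction.

By (1), $\pi^*S_k-\lambda\le W_k\le\pi_kS_k+\lambda$. By (5),

$$\|S_k-kr-E_k-\gamma PW_k\|=\|\Psi_0-\gamma Pv_k\|\le2B.$$

Substitute this into the two inequalities and apply the monotone operators $(I-\gamma\pi^*P)^{-1}$ and $(I-\gamma\pi_kP)^{-1}$, respectively. Since $\lambda\le B$, we obtain (6). ∎

As $\ell_k\le\|V^*-V^{\pi_k}\|$, (6) yields

$$k\ell_k\le6HB+2\max_\pi\|G^\pi E_k\|\le6HB+2H\|E_k\|.\tag{8}$$

With $E_k=0$ this is Theorem 1. Under sampling, each coordinate of $E_k$ is a sum of $mk$ martingale differences, each with conditional range at most $2B/m$. It is therefore sub-Gaussian with variance proxy $kB^2/m$, and $\mathbb E\|E_k\|\le B\sqrt{2k\log(2N)/m}$. Theorem 4 follows. ∎

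## Appendix B. Proof of Theorem 2 and Corollary 3

We first derive (4) and show that the alternation persists. We then convert it into a loss.

Consider the resonator with $\eta<\infty$, and suppose that $\Psi_0(x_0,a)=\chi$ for all $a\ne a_1$. By (5),

$$W_k(x_1)=v_0(x_1)+\gamma W_{k-1}(x_0),\qquad W_k(x_0)=\chi-k\rho+\gamma W_{k-1}(x_0)+f(z_k),$$

$$z_{k+1}=z_0+(k+1)\rho+\gamma\big(W_k(x_1)-W_k(x_0)\big).$$

These identities give (4) with $b=z_0+\gamma(v_0(x_1)-\chi)$. They also give

$$z_{k+1}-z_k=\rho+\gamma\big(v_k(x_1)-v_k(x_0)\big).\tag{9}$$

**Lemma 9 (Resonance).** Suppose that $z_0\le\lambda$, $6\lambda\le b\le0.08H\lambda$ and $\rho\le\lambda/50$. Then for every $k$ with $k\rho\le H\lambda/30$,

$$z_k\le\lambda\quad\text{if $k$ is even},\qquad z_k\ge5\lambda+k\rho\quad\text{if $k$ is odd}.$$

*Proof.* If $z\le\lambda$, the probability of $a_1$ is at most $e/(1+e)<3/4$, so $f(z)\le0.75\lambda$. If $z\ge5\lambda$, then (2) gives $z-f(z)\le ze^{-z/\lambda}\le0.04\lambda$.

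Suppose that $z_k\le\lambda$ and $k\rho\le H\lambda/30$. Then $z_{k+1}\ge b_k-0.75\lambda\ge5\lambda+(k+1)\rho$, and consequently

$$z_{k+2}\le b_{k+1}-\gamma(b_k-0.79\lambda)\le2\rho+b_k/H+0.79\lambda.$$

Here $2\rho\le0.04\lambda$ and $b_k/H\le(0.08+0.0002+1/15)\lambda<0.15\lambda$. Thus $z_{k+2}\le\lambda$, which completes the induction. ∎

The standard start has $z_0=0$ and $b=8\gamma\lambda$, so it meets the conditions on $z_0$ and $b$.

Take $\rho=0$. Then $\pi_k(a_1|x_0)$ is at most $3/4$ for even $k$ and at least $1-e^{-5}$ for odd $k$. By (9), $v_k(x_1)-v_k(x_0)$ alternates in sign and has modulus at least $4\lambda$. This proves Corollary 3.

**Theorem 2 for $\lambda\ge1$.** Use the standard start and $\rho=\min\{1/50,\ H\lambda/(60K)\}$. For even $k\le K+1$, Lemma 9 shows that $\pi_k$ stays at $x_0$ with probability $\alpha\ge1/4$. Hence

$$-V^{\pi_k}(x_0)=\frac{\alpha\rho}{1-\alpha\gamma-(1-\alpha)\gamma^2}\ge\frac{\rho}{4(1-\gamma^2)}\ge\frac{H\rho}8 .$$

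So $\ell_k\ge\gamma H\rho/8\ge H\rho/9$. Since $B\le2H\lambda$, this is at least $\min\{H,HB/K\}/1080$, which settles even $K$. For odd $K$, start the algorithm from the iterate $\Psi_1=r+\gamma Pv_0$, whose norm is at most $\rho+4\lambda\le5\lambda$.

**Theorem 2 for $\lambda\le1$.** A costly self-loop suffices. At a state $y$, let $a_1$ stay with reward $-\Delta$, where $\Delta=\min\{1,H/(2K)\}$. The other actions lead to an absorbing state, and all other rewards are zero. Set $\Psi_0(y,a_1)=H$ and all other entries to zero.

Then $S_k(y,a)=0$ for $a\ne a_1$, so $W_k(y)\ge-1$. For $k\le K$, (5) gives $S_k(y,a_1)\ge H/2-1\ge\lambda\log H$. By (2), $\pi_k$ leaves $y$ with probability $\alpha\le1/H$. Therefore

$$\ell_k\ge\frac{\Delta}{1-\gamma(1-\alpha)}-\Delta\ge\frac{H\Delta}4\ge\frac1{16}\min\Big\{H,\frac{HB}K\Big\}.\qquad∎$$

**Remark (random initialization).** Let $L=2$ and $20\le\lambda\le H/25$, and draw $\Psi_0$ uniformly from $[-H,H]^4$. With probability $1/1280$, we have $\Psi_0(x_0,a_1)\le-H/2\le\chi\le-0.4H$ and $\Psi_0(x_1,\cdot)\ge H/2$. On this event $z_0\le0$ and $0.29H\le b\le1.5H$, so Lemma 9 and the resulting loss bound apply.

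## Appendix C. Proof of Theorem 5

We prove a lemma for the trap with an arbitrary source, and then apply it to two sources. Define

$$X_k=\max_{a\ne a_1}S_k(y,a),\qquad \xi_k=X_k-X_{k-1},\qquad X^*=\max_{0\le k\le3K}X_k\ge0.$$

**Lemma 10 (Trap).** Let $\kappa=10^{-5}$, $K\ge2$, $s>0$ and $R=s\sqrt{K/m}$. Suppose that

1. $\mathbb P(|\xi_k-\gamma\xi_{k-1}|\ge s)\ge1/6$ for $2K\le k<3K$;
2. $\lambda\log H\le\kappa s$;
3. each of $K\Delta$, $B$ and $\mathbb EX^*/H$ is at most $\kappa R$.

Then $\frac1{2K}\sum_{k=K}^{3K-1}\mathbb P(\ell_k\ge H\Delta/3)\ge1/50$.

*Proof.* In this proof $v_k,W_k,p_k$ are evaluated at $y$, and $q_k,\epsilon_k,E_k$ at $(y,a_1)$. Let $D_k=S_k(y,a_1)-X_k$ be the lead of the loop. Put $\bar\gamma=(\gamma+\gamma^2)/2$, so that $1-\bar\gamma\le3/(2H)$.

We have $v_k(y')=\gamma v_{k-1}$. Put $u_k=v_k-\gamma v_{k-1}$, so that $|u_k|\le2B$. Let $\beta_k$ be the fraction of the samples of $(y,a_1)$ in round $k$ that equal $y$. It is independent of earlier rounds, with mean $1/2$ and variance $1/(4m)$. Then

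$$q_k=-\Delta+\gamma v_k-\gamma(1-\beta_k)u_k,\qquad \epsilon_k=\gamma(\beta_k-\tfrac12)u_k.\tag{10}$$

*Step 1: the martingale $E_k$ cannot become large and positive.*

First let $i\le3K$ be a round with $D_i\le0$. Then $W_i\le X_i\le X^*$. We also have $S_i(y,a_1)\le W_i+\lambda$, $W_{i-1}\ge W_i-B$ and $W_{i-2}\ge W_i-2B$. By (5),

$$E_i=S_i(y,a_1)+i\Delta-\tfrac\gamma2W_{i-1}-\tfrac{\gamma^2}2W_{i-2}\le3K\Delta+2B+2X^*/H.\tag{11}$$

Next suppose that $D_j>0$ and $D_{j+1}>0$. Then $v_{j+1}=q_j+p_j-p_{j+1}$, and (10) gives

$$u_{j+1}=-\gamma(1-\beta_j)u_j+h_j,\qquad h_j=p_j-p_{j+1}-\Delta.\tag{12}$$

To separate out the effect of $h_j$, let $\tilde u_0=0$ and let $\tilde u_j$ follow the recursion (12) in *every* round. Since $|h_j|\le\Delta+\lambda$, we have $|\tilde u_j|\le H(\Delta+\lambda)\le B$. Moreover, $\beta_j$ is independent of $\tilde u_j$ and $\mathbb E(1-\beta_j)^2\le1/2$. Minkowski's inequality and induction therefore give $(\mathbb E\tilde u_j^2)^{1/2}\le4(\Delta+\lambda)$.

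The process $\tilde E_k=\sum_{j<k}\gamma(\beta_j-\frac12)\tilde u_j$ is a martingale. By Doob's $L^2$ inequality and hypotheses 2 and 3,

$$\mathbb E\max_{k\le3K}|\tilde E_k|\le7(\Delta+\lambda)\sqrt{K/m}\le14\kappa R.$$

Now fix $k\le3K$ and let $i\le k$ be the last round with $D_i\le0$. Such a round exists because $D_0=0$. Put $d_j=u_j-\tilde u_j$, so that $|d_j|\le3B$. For $i<j<k$, (12) gives

$$d_{j+1}=-\gamma(1-\beta_j)d_j,\qquad\text{and hence}\qquad\gamma(\beta_j-\tfrac12)d_j=d_{j+1}+\tfrac\gamma2d_j.$$

The numbers $d_{i+1},\dots,d_k$ alternate in sign and have nonincreasing modulus. Any sum of consecutive ones thus has modulus at most $3B$. Bounding the term $j=i$ separately, we get

$$\sum_{j=i}^{k-1}\gamma(\beta_j-\tfrac12)d_j\le\tfrac32B+3B+\tfrac32B=6B.$$

The left-hand side equals $(E_k-E_i)-(\tilde E_k-\tilde E_i)$. Together with (11), this shows that for all $k\le3K$,

$$E_k\le A:=3K\Delta+8B+2X^*/H+2\max_{j\le3K}|\tilde E_j|,\qquad\text{where }\mathbb EA\le41\kappa R.$$

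*Step 2: the noise is rarely on.*

Let $\tau$ be the first round with $|E_k|\ge R$, capped at $3K$. Since $\mathbb EE_\tau=0$ and $E_\tau\le A$, we have $\mathbb E|E_\tau|\le2\mathbb EA\le82\kappa R$. In particular, $\mathbb P(\tau<3K)\le82\kappa$.

As $|\epsilon_k|\le B\le R$, we also have $|E_\tau|\le2R$. Orthogonality of martingale increments and (10) give

$$\frac{\gamma^2}{4m}\sum_{k<3K}\mathbb E\big[u_k^2\,1_{\{k<\tau\}}\big]=\mathbb EE_\tau^2\le164\kappa R^2.$$

By Markov's inequality and $R^2=s^2K/m$,

$$\sum_{k=2K}^{3K-1}\mathbb P(|u_k|\ge s/2)\le\Big(\frac{2624}{\gamma^2}+82\Big)\kappa K\le0.03K.\tag{13}$$

*Step 3: the loop often leads.*

Call round $k$ *trapped* if $D_k>s/8$. Let $Y_k=W_k-X_k=\max\{D_k,0\}-p_k$. In a round that is not trapped, $|Y_k|\le s/8$. Furthermore,

$$u_k=\xi_k-\gamma\xi_{k-1}+Y_k-(1+\gamma)Y_{k-1}+\gamma Y_{k-2}.$$

So if $|\xi_k-\gamma\xi_{k-1}|\ge s$ and $|u_k|<s/2$, one of the rounds $k-2,k-1,k$ is trapped. Hypothesis 1 and (13) imply

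$$3\sum_{k=K}^{3K-1}\mathbb P(k\text{ is trapped})\ge\big(\tfrac16-0.03\big)K\ge\frac{6K}{50}.$$

In a trapped round $D_k>\lambda\log H$, so by (2) the policy exits with probability $\alpha\le1/H$. Every exit has value at most 0. Hence

$$Q^{\pi_k}(y,a_1)\le-\Delta+\bar\gamma(1-\alpha)Q^{\pi_k}(y,a_1),$$

which gives $Q^{\pi_k}(y,a_1)\le-2H\Delta/5$. Since $Q^*(y,a_1)=-\Delta$, we conclude that $\ell_k\ge H\Delta/3$. ∎

We now prove the theorem. Put $s=\omega H/90$ and $R=s\sqrt{K/m}$, so that $\varepsilon_K=\min\{H,\ H(B+90R)/K\}$.

If $K\le B$ or $\kappa R\le B$, then $\varepsilon_K\lesssim\min\{H,HB/K\}$. In that case apply Theorem 2 with $3K$ in place of $K$. Its MDP is deterministic, so DPP-RL coincides with DPP, and the bound holds in half of the rounds.

Otherwise $K>B\ge H$ and $B<\kappa R$. Set $\Delta=\min\{1,\kappa R/K\}$, so that $K\Delta\le\kappa R$ and $H\Delta/3\ge\kappa\varepsilon_K/273$. Hypothesis 2 holds for $H\ge H_0$, because $\lambda\le\omega=90s/H$. It remains to give a source that satisfies hypothesis 1 and $\mathbb EX^*/H\le\kappa R$.

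**The case $\omega=\lambda$.** Use the resonator with the standard start and $\rho=s/K$, and let every exit lead to $x_0$. Then $\rho\le\min\{1,\lambda\}/90$ and $3K\rho=H\lambda/30$, so Lemma 9 applies up to round $3K$.

We have $\xi_k=\gamma v_{k-1}(x_0)$ and, for $k\ge2$, $v_{k-1}(x_1)=\gamma v_{k-2}(x_0)$. For $2K\le k<3K$, (9) and Lemma 9 give

$$|\xi_k-\gamma\xi_{k-1}|=|z_k-z_{k-1}-\rho|\ge(k-2)\rho\ge s.$$

Since $r\le0$ and $\Psi_0\le4\lambda$, induction in (5) gives $W_k\le4H\lambda$ on the resonator. As $X_k=\gamma W_{k-1}(x_0)$, it follows that $X^*/H\le4\lambda\le B\le\kappa R$.

**The case $\omega=m^{-1/2}$ with $m\le H$.** Use two absorbing states $x_\pm$ with rewards $\pm1$, and $\Psi_0=0$. Exit $a_2$ leads to $x_+$ or $x_-$ with probability $1/2$ each. Any further exits lead to $x_-$.

Then $v_k(x_\pm)=\pm H(1-\gamma^k)$ and $X_k=S_k(y,a_2)$. Thus $\xi_k=H(\gamma-\gamma^k)Z_k$, where the $Z_k$ are independent averages of $m$ random signs.

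For $k\ge2K>2H$, the variable $\xi_k-\gamma\xi_{k-1}$ is a weighted sum of independent signs with standard deviation at least $H/(2\sqrt m)\ge2s$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its modulus is at least $s$ with probability at least $3/16$.

Finally, Doob's inequality gives $\mathbb EX^*/H\le2\sqrt{3K/m}\le312R/\sqrt H$, which is at most $\kappa R$ for $H\ge H_0$. ∎

**Remark (zero initialization).** The second construction has $\Psi_0=0$. For $\lambda\le1/10$, the first can also be started from zero, using reward shaping (Ng et al., 1999). Put $\phi=-v_0$ and replace $r$ by $r+\phi-\gamma P\phi$, which still has norm at most 1. Since $P_k\phi=P\phi$ in this MDP, the new iterates started from zero are $\Psi_k+\phi$. The policies and their losses are unchanged.

## Appendix D. Proof of Theorem 6 and Corollary 7

We bound the fluctuation of $v_j$ around $V^*$ and insert the result into (8). Let $g=V^*-Q^*\ge0$, and let $\sigma(x,a)$ be the standard deviation of $\gamma V^*(x')$ for $x'\sim P(\cdot|x,a)$. The following is a form of the total variance bound of Azar et al. (2013).

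**Lemma 11.** For every initial state and every sequence of policies, the resulting trajectory satisfies $\mathbb E\sum_t\gamma^t\sigma(x_t,a_t)\le3H^{3/2}$.

*Proof.* From $V^*-\gamma PV^*=g+r$ we get $(V^*)^2-(\gamma PV^*)^2\le2H(g+1)$. Hence

$$\sigma^2\le\gamma P(V^*)^2-(V^*)^2+2H(g+1).$$

Along the trajectory, the first two terms telescope to a nonpositive number. Also, $\mathbb E\sum_t\gamma^tg=V^*(x_0)-\mathbb E\sum_t\gamma^tr\le2H$. Therefore $\mathbb E\sum_t\gamma^t\sigma^2\le6H^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

The lemma is a deterministic inequality for all policy sequences, so it also applies to sequences that depend on the samples.

Put $\theta=\sqrt{\iota/m}$. By the assumption on $m$, the product $H\theta\sqrt\iota$ is at most a small absolute constant. Put $e_j=\|v_j-V^*\|\le2B$, and split $\epsilon_j=\epsilon_j^*+\epsilon_j'$ with $\epsilon_j^*=\gamma(P_j-P)V^*$. For a large absolute constant $C_1$, let

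$$\Lambda=C_1\big(HB+\sqrt k\,(\sqrt H+H\lambda)\big).$$

With probability at least $1-\delta$, the following hold at all pairs and all relevant $j\le k$:

$$|\epsilon_j^*|\lesssim\theta\sigma+\theta^2H,\qquad\Big|\sum_{j<k}\epsilon_j^*\Big|\lesssim\theta\sqrt k\,\sigma+\theta^2H,\qquad\|\epsilon_j'\|\lesssim\theta e_j,\qquad\|E_j\|\lesssim\theta B\sqrt j,$$

$$\sum_{j<k}e_j^2\le\Lambda^2\quad\Longrightarrow\quad\Big\|\sum_{j<k}\epsilon_j'\Big\|\lesssim\theta\Lambda.\tag{14}$$

The first two bounds follow from Bernstein's inequality, the third from Hoeffding's inequality conditionally on the past, and the fourth from Azuma's inequality. For (14), apply Markov's inequality at each pair to the supermartingale $\exp\big(t\sum_j\epsilon_j'-t^2\sum_je_j^2/(2m)\big)$ with $t=\pm\sqrt{2m\iota}/\Lambda$. Each of the five families fails with probability at most $2Nke^{-\iota}=\delta/5$.

On this event, (5) and (6) give $\|S_j-jQ^*\|\lesssim HB(1+\theta\sqrt j)$. A maximizer of $S_j(x,\cdot)$ has gap at most $2\|S_j-jQ^*\|/j$. Hence the policy $\mu_j$ in (7) satisfies

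$$\mu_jg\lesssim\Gamma_j:=HB\Big(\frac1j+\frac\theta{\sqrt j}\Big),\qquad1\le j<k.$$

Equation (7) can be written as

$$v_{j+1}-V^*=\gamma\mu_jP(v_j-V^*)+\mu_j(\epsilon_j^*+\epsilon_j'-g)+p_j-p_{j+1}.$$

Unroll this from $j_0=\lceil H^2\rceil$ and apply Lemma 11 to the terms containing $\sigma$. Since $\theta H^{3/2}+\theta^2H^2\lesssim\sqrt H$, for $j_0\le j<k$ we obtain

$$e_j\lesssim\gamma^{j-j_0}B+\sqrt H+H\lambda+\sum_{i=j_0}^{j-1}\gamma^{j-1-i}(\Gamma_i+\theta e_i).$$

Take Euclidean norms over this range of $j$. Young's convolution inequality gives

$$\|e\|_2\lesssim B\sqrt H+\sqrt k\,(\sqrt H+H\lambda)+H\|\Gamma\|_2+H\theta\|e\|_2.$$

Here $\|\Gamma\|_2\lesssim HB(1/H+\theta\sqrt\iota)\lesssim B$, and the last term can be absorbed into the left-hand side. The rounds before $j_0$ contribute at most $2B\sqrt{j_0}\lesssim HB$ to the norm. Thus $\sum_{j<k}e_j^2\le\Lambda^2$ when $C_1$ is large enough.

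Now (8), (14) and Lemma 11 yield

$$k\ell_k\lesssim HB+\theta\sqrt k\,H^{3/2}+\theta^2H^2+H\theta\Lambda\lesssim HB+\theta\sqrt k\,(H^{3/2}+\lambda H^2),$$

which is the claim for DPP-RL.

For the log-sum-exp version, (1) gives $\pi_jg\le(2\|S_j-jQ^*\|+\lambda)/j$, so $\mu_jg\lesssim\Gamma_j$ still holds. The $p$ terms are absent from (7). Hence $H\lambda$ can be deleted from $\Lambda$ and from the bound on $e_j$, and the term $\lambda H^2$ disappears. This proves Theorem 6. ∎

*Proof of Corollary 7.* Let $K=n(\varepsilon)/m$. Theorem 5 provides an instance and a round $k\ge K$ with $\mathbb E\,\ell_k\ge c\,\varepsilon_K/50$. So $\varepsilon_K\le50\varepsilon/c<H$, and therefore $\omega H^2/\sqrt{mK}\le50\varepsilon/c$. This is part 1. Part 2 follows from part 1 and Theorem 4.

For part 3, Theorem 4 covers all rounds beyond some $K'=O(H^2B^2\log(2N)/\varepsilon^2)$. For $k\le K'$, use Theorem 6 with $\delta=\varepsilon/(4H)$ and $m=\lceil CH^2\log^2(10NK'/\delta)\rceil$. This gives

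$$n(\varepsilon)=\tilde O\Big(\frac{H^3B}{\varepsilon}+\frac{H^3+\lambda^2H^4}{\varepsilon^2}\Big),$$

without the term $\lambda^2H^4$ for the log-sum-exp version. In the stated ranges of $\varepsilon$, the first summand is at most a constant multiple of the second. ∎

## References

K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. In *ICML*, 2017. arXiv:1612.05628.

M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen. Speedy Q-learning. In *NIPS*, 2011.

M. G. Azar, V. Gómez, and H. J. Kappen. Dynamic policy programming. *Journal of Machine Learning Research*, 13:3207–3245, 2012. arXiv:1004.2027.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3):325–349, 2013.

D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 37(6):1494–1504, 1966.

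T. Kozuno, E. Uchibe, and K. Doya. Unifying value iteration, advantage learning, and dynamic policy programming. arXiv:1710.10866, 2017.

T. Kozuno, W. Yang, N. Vieillard, et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72(1):222–236, 2024.

M. L. Littman. *Algorithms for Sequential Decision Making*. PhD thesis, Brown University, 1996.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *NeurIPS*, 2018.

Z. Song, R. E. Parr, and L. Carin. Revisiting the softmax Bellman operator: New benefits and new perspective. In *ICML*, 2019. arXiv:1812.00456.

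N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. In *NeurIPS*, 2020. arXiv:2003.14089.
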